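# Limits of Deterministic Parallel Methods in (Quasi)-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized Gradient Descent minimizes a quasi-convex $(L_0,L_1)$-smooth function on $\mathbb R^d$ in $O(T)$ sequential steps, where $T\le L_0R^2/\varepsilon+L_1^2R^2$. We ask how many rounds are needed when $Q$ points may be queried in each round.

For such functions without non-optimal stationary points, large $d$ and $2\le Q\le e^{\sqrt d}$, the deterministic round complexity is $\Theta(d\ln(1+T/d))$. Parallel queries therefore save only a constant factor. For $e^{\sqrt d}\le Q\le e^{cd}$, the same formula holds with $d$ replaced by $(d/\ln Q)^2$, up to a power of $\ln d$. The upper bounds use only inexact normalized gradients and comparisons, and the lower bounds allow any local oracle. Even randomized methods need $\Omega(\min\{T,d/\ln d\})$ rounds on this class when $Q$ is polynomial in $d$.

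We also treat Lipschitz convex and $L$-smooth convex functions. At every accuracy, a deterministic method with polynomially many queries per round saves at most a factor $O(\ln^2d)$. Hence the known polynomial speed-up from randomized smoothing cannot be derandomized.

**Keywords:** Generalized Smoothness · Comparison Oracle · Parallel Complexity · Lower Bounds

## 1 Introduction

### 1.1 Related Works

The $(L_0,L_1)$-smoothness condition [1] lets the curvature of a function grow with its gradient, and normalized methods adapt to it without knowing the constants [2]. These methods also suit the comparison oracle, which reveals the direction of the gradient but not its length [3,4,5]. Kovalev and Stonyakin [6] showed that Normalized Gradient Descent (NGD) needs $O(L_0R^2/\varepsilon+L_1^2R^2)$ iterations on quasi-convex functions, even with slightly inexact directions. For smooth convex functions, comparisons also permit acceleration [7].

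The comparisons that estimate one direction can largely be made at the same time, but each iteration must wait for the previous one. The number of *rounds* is therefore the natural cost, and one may hope to reduce it by asking more questions per round.

For convex functions this question goes back to Nemirovski [8]; see also [9]. On $G$-Lipschitz convex functions, randomized smoothing gives a polynomial speed-up [10]. Bubeck et al. [11] obtained $\tilde O(d^{1/3}(GR/\varepsilon)^{2/3})$ rounds of polynomially many queries. They also proved that the subgradient method is optimal up to about $\sqrt d$ rounds.

To our knowledge, no lower bound beyond about $\sqrt d$ rounds was known at polynomial accuracy in the Euclidean setting, even for deterministic methods. The $\Omega(d/\ln d)$ bound for submodular minimization [12] uses geometrically decreasing weights, and so concerns exponentially small accuracy. We know of no earlier characterization of the round complexity for quasi-convex functions.

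### 1.2 Our Contribution

1. For quasi-convex $(L_0,L_1)$-smooth functions without non-optimal stationary points, we determine the deterministic round complexity in large dimension. The result is tight up to a constant for $Q\le e^{\sqrt d}$, and up to a power of $\ln d$ for $Q\le e^{cd}$ (Theorem 1).
2. On the same class, randomized methods with polynomial $Q$ still need $\Omega(\min\{T,d/\ln d\})$ rounds (Theorem 2).
3. For Lipschitz convex and $L$-smooth convex functions and polynomial $Q$, we determine the deterministic round complexity up to $O(\ln^2d)$ at every accuracy (Theorem 3). In the Lipschitz case this gives a polynomial gap between deterministic and randomized methods.
4. For the upper bound in item 1, we show that $\exp(\tilde O(\sqrt{dk}))$ points suffice to hit every convex subset occupying an $e^{-k}$ fraction of a given convex body, for $1\le k\le d$ (Lemma 3).

All results count oracle rounds. Computation between rounds is free.

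## 2 Problem Statement and Assumptions

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. The goal is a point $\hat x$ with $f(\hat x)-f^*\le\varepsilon$. We write $B(x,\rho)$ for a closed Euclidean ball. The letters $c,C,\alpha$ denote positive universal constants, which may change from line to line.

**Assumption 1 (Quasi-convexity).** The function $f$ is continuously differentiable, its sublevel sets are convex, and $\nabla f$ vanishes only at minimizers.

The last condition ensures that the normalized gradient exists at every non-optimal point.

**Assumption 2 ($(L_0,L_1)$-smoothness).** With $L_0>0$ and $L_1\ge0$, for all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f(u)\|\Big)\|x-y\|.$$

Let $\omega(s)=L_0L_1^{-2}(e^{L_1s}-L_1s-1)$, with $\omega(s)=L_0s^2/2$ if $L_1=0$. Define $r$ and $T$ by
$$\omega(r)=\varepsilon,\qquad T=R^2/r^2 .$$
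We have $\omega(s)\ge L_0s^2/2$ for all $s\ge0$, and $\omega(s)\le L_0s^2$ when $L_1s\le1$. Hence
$$\frac{L_0R^2}{2\varepsilon}\le T\le\frac{L_0R^2}{\varepsilon}+L_1^2R^2 .$$

A method runs for $N$ rounds and then outputs a point. In each round it chooses at most $Q$ points of $\mathbb R^d$, using the answers from earlier rounds. Throughout,
$$\ell=\ln(2dQ).$$

The lower bounds hold for the **local oracle**, which reveals everything determined by $f$ in arbitrarily small neighbourhoods of the queried points. This includes values, subgradients and all existing derivatives. The upper bounds need much less.

**Assumption 3 (Directions and comparisons).** In each round, the method learns the order of the queried points by function value. For each non-optimal queried point $p$, it also receives a unit vector $\tilde g(p)$ with
$$\Big\|\tilde g(p)-\frac{\nabla f(p)}{\|\nabla f(p)\|}\Big\|\le\delta,\qquad\delta\le\frac1{6\sqrt T}.$$

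The following fact underlies the analysis of NGD in [2,6,13].

**Lemma 1.** *Under Assumptions 1–3, if $f(p)-f^*>\varepsilon$ and $\|p-x^*\|\le3R$, then $\langle\tilde g(p),p-x^*\rangle\ge r/2$.*

*Proof.* See Subsection 5.1.

## 3 Quasi-Convex $(L_0,L_1)$-Smooth Functions

The method below cuts a localization set at several points at once.

> **Algorithm 1. Parallel cuts with inexact normalized gradients**
>
> Set $K_0=B(0,2R)$ and $\hat x=0$. For $t=1,\dots,N$:
> 1. Choose a set $P_t\subset K_{t-1}$ of at most $Q-1$ points.
> 2. Query $P_t\cup\{\hat x\}$ and let $\hat x$ be the best of these points.
> 3. Set $K_t=\{x\in K_{t-1}:\langle\tilde g(p),x-p\rangle\le0\text{ for all }p\in P_t\}$.
>
> Stop early if a minimizer is queried or $K_t$ has empty interior. Return $\hat x$.

When $P_t$ consists of the centroid of $K_{t-1}$, this is the center of gravity method.

**Theorem 1.** *Consider the functions satisfying Assumptions 1 and 2. Let $T\ge1$, $Q\ge2$, $\ell\le d/80$, and put $m=\min\{d,(d/\ell)^2\}$.*

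1. *Every deterministic method with the local oracle that reaches accuracy $\varepsilon$ on this class satisfies*
$$N+1\ge c\,m\ln(1+T/m).$$
2. *Under Assumption 3, either NGD or Algorithm 1, with suitable deterministic sets $P_t$, reaches accuracy $\varepsilon$ with*
$$N\le C(\ln d)^\alpha\,m\ln(1+T/m).$$
*If $\ell\le\sqrt d$ or $T\le m$, the factor $(\ln d)^\alpha$ can be dropped and two points per round suffice.*

*Proof.* See Subsections 5.3 and 5.5.

Thus, for large $d$, querying $e^{\sqrt d}$ points per round is no better than querying two, up to a constant. In this range NGD is optimal when $T\le d$, and the center of gravity method is optimal when $T\ge d$. The exponent $1/2$ is sharp: if $\ln Q=d^\beta$ with $1/2<\beta<1$ and $T=d$, the complexity is $d^{2-2\beta}$ up to logarithms.

**Theorem 2.** *Suppose a randomized method with the local oracle reaches accuracy $\varepsilon$ with probability at least $1/2$ on every function satisfying Assumptions 1 and 2. If $m'=d/\ln(4Q(N+1))\ge1024$, then*
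$$N+1\ge c\,m'\ln(1+T/m').$$
*In particular, $N+1=\Omega(\min\{T,d/\ln d\})$ when $Q$ is polynomial in $d$.*

*Proof.* See Subsection 5.3.

Both lower bounds construct a sequence of convex constraints. The next lemma turns this sequence into an objective that reveals the constraints one at a time. It uses geometric weights, as in [12], and local smoothing, as in [14]. The gradients of the resulting function can be extremely small, which the assumptions allow.

**Lemma 2.** *Let $r\le R/4$ and $\|z\|\le R$. Let $h_1,\dots,h_M$ be convex $1$-Lipschitz functions with $h_t(z)\le-4r$. There are a function $f$ satisfying Assumptions 1 and 2, with minimizer $z$, and functions $f_t$ depending only on $h_1,\dots,h_t$ and the problem parameters, such that*
$$h_t(p)\ge r\quad\Longrightarrow\quad f=f_t\text{ near }p\ \text{ and }\ f(p)-f^*>\varepsilon .$$

*Proof.* See Subsection 5.2.

For large $Q$, Algorithm 1 uses the following sets, known in discrete geometry as weak nets.

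**Lemma 3.** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge3$ and $1\le k\le d$. There is a set $P\subset K$ with*
$$\ln|P|\le C(\ln d)^\alpha\sqrt{dk}$$
*that meets the interior of every convex body $K'\subset K$ with $\operatorname{vol}K'\ge e^{-k}\operatorname{vol}K$.*

*Proof.* See Subsection 5.4.

Matoušek [15] showed that weak nets for a constant fraction can require $e^{\Omega(\sqrt d)}$ points. A single round of the lower bound in Theorem 1 is an analogue of his result. The additional work is to keep all cuts valid over arbitrarily many rounds.

## 4 Convex Functions

In this section, Assumptions 1 and 2 are replaced by one of two classical settings:

- $f$ is convex and $G$-Lipschitz, and $S=(GR/\varepsilon)^2$;
- $f$ is convex with $L$-Lipschitz gradient, and $S=\sqrt{LR^2/\varepsilon}$.

In both, one first-order query per round gives $N=O(\min\{S,d\ln(1+S)\})$ for $S\ge1$ [13,16]. Functions of the second kind are $(L,L_1)$-smooth for every $L_1$, so the lower bound also applies to convex $(L_0,L_1)$-smooth functions with $L=L_0$.

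**Theorem 3.** *Let $S\ge1$ and $\ell\le d/32$. In either setting, every deterministic method with the local oracle that reaches accuracy $\varepsilon$ satisfies*
$$N+1\ge c\min\Big\{S,\ \frac d\ell\Big(1+\frac{\ln S}{\ln d}\Big)\Big\}.$$
*Hence parallel queries save at most a constant factor when $S\le d/\ell$, and at most a factor $O(\ell\ln d)$ in general.*

*Proof.* See Subsection 5.7.

For example, take Lipschitz functions with $GR/\varepsilon=\sqrt d$ and polynomial $Q$. Deterministic methods need $\Omega(d/\ln d)$ rounds, whereas the randomized method of [11] needs $\tilde O(d^{2/3})$.

The lower bound of [11] hides future directions behind a norm-like "wall". We build a wall only at the queried points, with one affine piece for each query. Each piece is tilted along a new direction, orthogonally to its own query, so the tilt leaves its value at that query unchanged. The resulting losses add in squares, which allows about $d/\ell$ rounds.

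To state the construction, call a *strategy* any map that assigns to functions $F_1,\dots,F_{t-1}$ a nonempty set $P_t$ of at most $Q$ points.

**Lemma 4.** *Let $n,J\ge1$ be integers with $n\le d/(32\ell)$, and put*
$$\Delta_J=\frac1{8\sqrt n}\,(3200\,n)^{-(J-1)}.$$
*For every strategy there are convex $2$-Lipschitz functions $F_1,\dots,F_{nJ}$ and $F$ with the following properties. The minimum of $F$ is $0$ and is attained in $B(0,2)$. For all $t\le nJ$ and $p\in P_t$,*
$$F(p)\ge\Delta_J,\qquad F=F_t\ \text{ on }B\big(p,\Delta_J/(4n)\big).$$

*Proof.* See Subsection 5.6.

**Remark.** We do not determine the randomized complexity for convex functions. For quasi-convex functions, there is a logarithmic gap between Theorem 2 and the upper bound when $Q$ and $N$ are polynomial in $d$. The gaps in Theorems 2 and 3 can be larger for superpolynomial $Q$.

## 5 Missing Proofs

### 5.1 Proof of Lemma 1 and Two Standard Facts

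By [6, Lemma 2], applied at $x^*$, we have $f(y)-f^*\le\omega(\|y-x^*\|)$ for all $y$. Let $g=\nabla f(p)/\|\nabla f(p)\|$. Then $f(x^*+rg)\le f^*+\varepsilon<f(p)$, so quasi-convexity gives $\langle g,x^*+rg-p\rangle\le0$. Therefore
$$\langle\tilde g(p),p-x^*\rangle\ge r-3R\delta\ge r/2.\qquad∎$$

**Random directions.** Suppose that, given $v_1,\dots,v_{t-1}$, each $v_t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The conditional expectation of $e^{\langle u,v_t\rangle}$ is then at most $e^{\|u\|^2/d}$. By Chernoff's bound, if $u$ is determined by $v_1,\dots,v_{i-1}$,
$$\Pr\big[\langle u,v_i+\dots+v_j\rangle>\theta\|u\|\sqrt{j-i+1}\,\big]\le e^{-d\theta^2/4}.\tag{1}$$

**Moreau envelope.** For a convex $\Lambda$-Lipschitz function $F$, put
$$e_\mu F(x)=\min_y\Big\{F(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$
This function is convex, has a $\mu^{-1}$-Lipschitz gradient, and has the same minimizers and minimum value as $F$. It satisfies $e_\mu F\ge F-\mu\Lambda^2/2$. The minimum over $y$ is attained within distance $\mu\Lambda$ of $x$. Consequently, if two such functions agree on $B(p,2\mu\Lambda)$, their envelopes agree near $p$.

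In all lower bounds we treat the output as a query in round $N+1$, and we fill any later rounds with dummy queries.

### 5.2 Proof of Lemma 2

Set $h_0(x)=\|x\|-2R$, $h_{M+1}(x)=\|x-z\|$, $\beta=r/(r+6R)$ and $\mu=r/4$. Define
$$F_t=\max_{0\le j\le t}\beta^jh_j,\qquad H_t=e_\mu F_t,\qquad H=H_{M+1}.$$
Define $w$ by $w(0)=0$ and
$$w'(s)=\tfrac34\,\omega'(\min\{s,2r-s\})\ \text{ on }[0,2r],\qquad w'(s)=0\ \text{ for }s>2r.$$
Thus $w(s)=3\varepsilon/2$ for $s\ge2r$. Put
$$f(x)=w(\|x-z\|)+\tfrac14\mu L_0H(x),\qquad f_t=\tfrac32\varepsilon+\tfrac14\mu L_0H_t .$$

*Assumption 1.* The functions $h_0,\dots,h_M$ are nonpositive on $B(z,4r)$. Hence $H$ is everywhere at least the envelope of $\beta^{M+1}\|x-z\|$, with equality on $B(z,3r)$. That envelope is a function of $\|x-z\|$ with positive derivative away from $z$.

It follows that $f$ is a strictly increasing function of the convex function $H$, so $f$ is quasi-convex. Moreover, $\nabla f$ is a positive multiple of $\nabla H$, and so vanishes only at $z$. We also have $f^*=f(z)=0$ and $\|\nabla f(x)\|\ge w'(\|x-z\|)$.

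*Assumption 2.* We have $\omega''=L_0+L_1\omega'$ and $\omega'(s)\le s\,\omega''(s)$. Therefore, for $s\notin\{0,r,2r\}$,
$$\max\{|w''(s)|,\ w'(s)/s\}\le\tfrac34L_0+L_1w'(s).$$
The left side is the norm of the Hessian of $w(\|x-z\|)$ at $\|x-z\|=s$. A segment contains only finitely many exceptional points, so we may integrate this bound along it. The second term of $f$ has an $L_0/4$-Lipschitz gradient. Together these give Assumption 2.

*Locality.* Suppose $h_t(p)\ge r$. For $x\in B(p,r/2)$, let $y=\max\{h_0(x),h_t(x)\}$, so that $y\ge r/2$. For every $j>t$,
$$h_j(x)\le\|x-z\|\le h_0(x)+3R\le y/\beta .$$
Thus $\beta^jh_j(x)\le\beta^ty\le F_t(x)$. So $F_{M+1}=F_t$ on $B(p,r/2)$, and $H=H_t$ near $p$.

Finally, $\|p-z\|\ge h_t(p)-h_t(z)\ge5r$. Hence $f=f_t$ near $p$, and $f(p)\ge3\varepsilon/2$. ∎

### 5.3 Proof of Theorem 1, Part 1, and of Theorem 2

Since $m\ln(1+T/m)\le T$, and likewise for $m'$, both claims are trivial for $T<1024$. Assume $T\ge1024$.

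**A random walk.** Fix an integer $n$ with $1\le n\le\min\{d/4,T/1024\}$, and let
$$J=\lfloor\log_{256}(T/(4n))\rfloor\ge c\ln(1+T/n).$$
Divide the steps $t=1,\dots,nJ$ into $J$ epochs of length $n$. In epoch $e=0,\dots,J-1$, set $a_t=16^{-e}R/(2\sqrt n)$. The choice of $J$ gives $a_t\ge16r$. Let
$$z_0=0,\qquad z_t=z_{t-1}+a_tv_t,\qquad z=z_{nJ}.$$

We choose the unit vectors $v_t$ by a freezing rule in the spirit of [17]. Let $y$ be the sum of the vectors already chosen in the current epoch. Call a vector $v_i$ from $k\ge1$ epochs earlier *frozen* if $|\langle v_i,y\rangle|\ge2^k$. Draw $v_t$ uniformly among the unit vectors orthogonal to all frozen vectors and to the earlier vectors of the current epoch.

The vectors within each epoch are orthonormal, so $\|y\|^2\le n$. By Bessel's inequality, at most $n4^{-k}$ vectors from $k$ epochs earlier are frozen. There are thus at most $4n/3\le d/2$ orthogonality conditions, and (1) applies.

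One step changes $\langle v_i,y\rangle$ by at most $1$. Once $v_i$ is frozen, this product stays constant until the epoch ends. So it never exceeds $2^k+1$ in absolute value. For every outcome of the walk,
$$\langle v_t,z-z_{t-1}\rangle\ge a_t\Big(1-\sum_{k\ge1}\frac{2^k+1}{16^k}\Big)\ge\frac34a_t,\qquad\|z-z_{t-1}\|\le2a_t\sqrt n .\tag{2}$$
In particular, $\|z\|\le R$. The affine function $l_t(x)=a_t/2-\langle v_t,x-z_{t-1}\rangle$ satisfies
$$l_t(z)\le-4r,\qquad l_t(p)\ge r\ \text{ whenever }\langle v_t,p-z_{t-1}\rangle\le a_t/4 .\tag{3}$$

In both proofs we define constraints $h_t\ge l_t$ and simulate the method, answering round $t$ from the function $f_t$ of Lemma 2. For a fixed random seed of the method, the queries $P_t$ are determined by $v_1,\dots,v_{t-1}$. If $h_t(z)\le-4r$ and $h_t(p)\ge r$ for all $t$ and $p\in P_t$, then by induction the simulated run is the actual run on $f$. In that case no query in the first $nJ$ rounds is $\varepsilon$-optimal.

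**Deterministic methods.** Take
$$n=\big\lfloor\min\{d/4,\ (d/(80\ell))^2,\ T/1024\}\big\rfloor,\qquad\theta^2=4\ell/d,\qquad b_t=a_t/(8\theta).$$
Then $\theta\le1/4$ and $\theta^2\sqrt n\le1/20$. For $p\in P_t$, let $u_p$ be the unit vector along $p-z_{t-1}$, or $0$ if $p=z_{t-1}$. Define
$$h_t(x)=\max\Big\{l_t(x),\ \max_{p\in P_t}\langle u_p,x-z_{t-1}\rangle-b_t\Big\}.$$

In each epoch we require the following.

- For each $p\in P_t$ queried in this epoch, $\langle u_p,v_t\rangle\le\theta$.
- For each such $p$, the inner product of $u_p$ with the sum of $v_t$ and the later vectors of this epoch is at most $\theta\sqrt n$.
- For each $p$ queried $k\ge1$ epochs earlier, the inner product of $u_p$ with the sum of all vectors of this epoch is at most $2^k\theta\sqrt n$.

Given the previous epochs, (1) bounds the probability of a violation by
$$nQ\Big(2e^{-\ell}+\sum_{k\ge1}e^{-4^k\ell}\Big)\le3nQe^{-\ell}<1 .$$
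We may therefore fix, epoch by epoch, an outcome satisfying all the requirements. For $p\in P_t$ they give
$$\langle u_p,z-z_{t-1}\rangle\le a_t\theta\sqrt n\sum_{k\ge0}8^{-k}\le b_t/2 .$$
Since $b_t/2\ge a_t/4\ge4r$, this and (3) show that $h_t(z)\le-4r$.

Now let $p\in P_t$. If $\|p-z_{t-1}\|\ge2b_t$, then $h_t(p)\ge b_t\ge r$. Otherwise $\langle v_t,p-z_{t-1}\rangle\le2b_t\theta=a_t/4$, and $h_t(p)\ge r$ by (3).

A successful method must therefore have $N+1>nJ$. Since $n$ is of order $\min\{m,T\}$, we have $nJ\ge c\,m\ln(1+T/m)$. ∎

**Randomized methods.** Here we use the hiding argument of [8,9]. Take $n=\lfloor\min\{m',T\}/1024\rfloor$ and
$$h_t(x)=\max\{l_t(x),\ \|x-z_{t-1}\|-3a_t\sqrt n\}.$$
These functions do not depend on the queries or on the seed. By (2) and (3), $h_t(z)\le-4r$.

If $h_t(p)<r$, then $\|p-z_{t-1}\|\le4a_t\sqrt n$ and $\langle v_t,p-z_{t-1}\rangle>a_t/4$. For $p\in P_t$, this has probability at most $e^{-d/(1024n)}$ by (1). The probability that it happens for some query in the first $N+1$ rounds is at most $1/4$.

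If $N+1\le nJ$, the method thus fails with probability at least $3/4$ on the random function $f$. It then does so on some fixed function, a contradiction. Hence $N+1>nJ\ge c\,m'\ln(1+T/m')$.

For the last claim of the theorem, either $N\ge d$ or $m'=\Omega(d/\ln d)$. ∎

### 5.4 Proof of Lemma 3

We use three known results. Here $\Gamma$ is a standard Gaussian vector in $\mathbb R^d$, and *isotropic* means centered with identity covariance.

- **(A)** For every isotropic log-concave vector $Z$ and every norm $|\cdot|$, we have $\mathbb E|Z|\le C(\ln d)^\alpha\,\mathbb E|\Gamma|$. This is the theorem of [18] combined with the thin-shell bound of [19].
- **(B)** If the uniform distribution on a convex body $K'$ is isotropic, then its Minkowski functional satisfies $\mathbb E\|\Gamma\|_{K'}\le C(\ln d)^\alpha$. This is the $M$-bound of [20].
- **(C)** Let $\nu$ be a probability measure and $0<\eta\le1/2$. Consider the sets $\{\pi\le0\}$, where $\pi$ ranges over a $V$-dimensional space of polynomials. There are $O(V\eta^{-1}\ln(V/\eta))$ points in the support of $\nu$ that hit every such set of measure at least $\eta$. This is the net theorem [21], since the family has VC dimension at most $V$.

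*Averages concentrate near the centroid.* Let $K'$ be a convex body with centroid $o$, and let $|\cdot|$ be the norm with unit ball $D=(K'-o)\cap(o-K')$. For independent uniform points $X_1,\dots,X_b$ of $K'$, we claim that
$$\mathbb E\Big|\frac1b\sum_iX_i-o\Big|\le\frac\kappa{\sqrt b},\qquad\kappa=C(\ln d)^\alpha\ge1.\tag{4}$$
The claim is affinely invariant, so assume that $K'$ is isotropic. Then $b^{-1/2}\sum_iX_i$ is isotropic and log-concave. Since $|\Gamma|\le\|\Gamma\|_{K'}+\|-\Gamma\|_{K'}$, facts (A) and (B) give (4).

Set
$$j=\lceil\sqrt{dk}\,\rceil\le d,\qquad b=\lceil22\kappa^2d/j\rceil,\qquad s=2\kappa/\sqrt b .$$
Let $\nu$ be the distribution of the average of $b$ independent uniform points of $K$. It does not depend on $K'$.

Suppose $K'\subset K$ and $\operatorname{vol}K'\ge e^{-k}\operatorname{vol}K$. All $b$ points fall in $K'$ with probability at least $e^{-kb}$. Conditioning on this event and applying Markov's inequality to (4) gives
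$$\nu(o+sD)\ge\tfrac12e^{-kb}.\tag{5}$$

*A polynomial sublevel set between $o+sD$ and $K'$.* This step follows Barvinok [22]. The space of symmetric $j$-tensors has dimension
$$M=\binom{d+j-1}{j}\le(2ed/j)^j .$$
Let $D^\circ$ be the polar of $D$. The support function of $\operatorname{conv}\{\pm y^{\otimes j}:y\in D^\circ\}$ at $x^{\otimes j}$ equals $|x|^j$. By John's theorem, this support function is within a factor $\sqrt M$ of a Euclidean norm. Squaring that norm gives a polynomial $\pi$ of degree $2j$ with
$$\pi(x)\le|x|^{2j}\le M\pi(x).$$

The set $W=\{x:\pi(x-o)\le s^{2j}\}$ contains $o+sD$. Every $x\in W$ satisfies
$$|x-o|^2\le s^2M^{1/j}\le\frac{8e\kappa^2d}{bj}<1,$$
so $W\subset\operatorname{int}K'$.

*Choosing the points.* Apply (C) to the polynomials of degree at most $2j$, with $V\le(d+1)^{2j}$ and $\eta=e^{-kb}/2$. By (5), the resulting set $P\subset K$ meets $W$ for every admissible $K'$. Finally,
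$$\ln|P|=O(j\ln d+kb)=O\big((\ln d+\kappa^2)\sqrt{dk}\big).\qquad∎$$

### 5.5 Proof of Theorem 1, Part 2

Each method keeps the best point found so far by including it in every batch. It suffices to bound the number of rounds during which no queried point is $\varepsilon$-optimal.

*NGD.* Start at $0$ and use $x\leftarrow x-(r/2)\tilde g(x)$. By Lemma 1, each step decreases $\|x-x^*\|^2$ by at least $r^2/4$. There are thus at most $4T$ such steps. This settles the case $T\le m$.

*Centroids.* Suppose $T\ge d$, and run Algorithm 1 with centroids. By Grünbaum's inequality [23], each cut keeps at most a $1-1/e$ fraction of the volume. Hence
$$\operatorname{vol}K_t\le(1-1/e)^t\big(2R\sqrt{2\pi e/d}\big)^d .$$

By Lemma 1, $K_t$ contains the intersection of $B(x^*,R)$ with $t$ slabs of half-width $r/2$ centered at $x^*$. Under the Gaussian distribution $\mathcal N(x^*,(r/4)^2I)$, the ball has probability at least $1/2$ and each slab has probability at least $0.95$.

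The Khatri–Šidák inequality [24] states that a symmetric slab and a symmetric convex set are positively correlated under a centered Gaussian. So $K_t$ has Gaussian measure at least $0.95^t/2$. Dividing by the maximum of the density gives
$$\operatorname{vol}K_t\ge\tfrac12\,0.95^t\big(\sqrt{2\pi}\,r/4\big)^d .$$
Therefore $(3/2)^t\le2(8\sqrt{eT/d})^d$.

Together with the bound for NGD, this gives $N=O(d\ln(1+T/d))$ for all $T\ge1$, and settles the case $\ell\le\sqrt d$.

*Nets.* Suppose $\ell>\sqrt d$ and $T>m=(d/\ell)^2$. The condition $\ell\le d/80$ forces $d\ge600$, so $\ln(Q-1)\ge\ell-\ln(4d)\ge\ell/2$.

Let $A=C(\ln d)^\alpha\ge1$ be the factor in Lemma 3, and put $k=\ell^2/(4A^2d)\le d$. If $k<1$, then $d<4A^2m$, and the preceding bound suffices.

Otherwise, take for $P_t$ the set given by Lemma 3 for $K_{t-1}$. It has at most $e^{\ell/2}\le Q-1$ points. None of them is interior to $K_t$, so $\operatorname{vol}K_t<e^{-k}\operatorname{vol}K_{t-1}$. Since $K_t\supset B(x^*,r/2)$,
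$$t\le\frac dk\ln(4\sqrt T)=4A^2m\ln(4\sqrt T).$$
Finally, $\ln(4\sqrt T)\le C\ln d\cdot\ln(1+T/m)$, because $m\le d$ and $T>m$. ∎

### 5.6 Proof of Lemma 4

We first construct $n$ rounds and then use induction on $J$. Put
$$\sigma=\frac1{\sqrt n},\qquad\gamma=\frac\sigma{8n},\qquad\theta^2=\frac{8\ell}d,\qquad\kappa_t=\theta\sqrt{n-t}.$$
The assumption on $n$ gives $\theta^2n\le1/4$.

**The affine pieces.** In round $t\le n$, let $\Pi_t$ be the orthogonal projection onto $\{v_1,\dots,v_{t-1}\}^\perp$. Draw $v_t$ uniformly from the unit sphere of this subspace. For $p\in P_t$, let $u_p=\Pi_tp/\|\Pi_tp\|$, with $u_p=0$ if $\Pi_tp=0$. A point queried in several rounds is treated as a separate query each time. Define
$$g_p=\kappa_tu_p+v_t-\langle v_t,u_p\rangle u_p .$$
Then $\|g_p\|\le2$ and
$$\langle g_p,p\rangle=\kappa_t\|\Pi_tp\|\ge0.\tag{6}$$
Set
$$h_0(x)=\|x\|-2,\qquad h_t(x)=\max_{p\in P_t}\langle g_p,x\rangle+\frac\sigma4-\gamma t,\qquad F_t=\max_{0\le j\le t}h_j .$$

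**Fixing the directions.** For $p\in P_t$ and $q\in P_s$ with $t<s\le n$, let
$$w_{pq}=\Pi_sp-\langle u_q,p\rangle u_q .$$
This vector is determined before $v_s$ is drawn. For all such pairs, and for all $t\le n$ and $p\in P_t$, we require
$$\langle v_s,w_{pq}\rangle\le\theta\|w_{pq}\|,\qquad|\langle u_p,v_t\rangle|\le\theta,\qquad|\langle u_p,v_t+\dots+v_n\rangle|\le\theta\sqrt n .\tag{7}$$
These are at most $5(nQ)^2<e^{2\ell}$ one-sided conditions. By (1), each fails with probability at most $e^{-2\ell}$. Fix an outcome for which all of them hold.

**Later pieces do not affect earlier queries.** Let $p\in P_t$ and $q\in P_s$ with $s>t$. We have
$$\langle u_q,p\rangle^2+\|w_{pq}\|^2=\|\Pi_sp\|^2,\qquad\kappa_s^2+\theta^2\le\kappa_t^2 .$$
By (7), the Cauchy–Schwarz inequality and (6),
$$\begin{aligned}\langle g_q,p\rangle&=\kappa_s\langle u_q,p\rangle+\langle v_s,w_{pq}\rangle\\&\le\sqrt{\kappa_s^2+\theta^2}\;\|\Pi_sp\|\ \le\ \kappa_t\|\Pi_tp\|=\langle g_p,p\rangle .\end{aligned}$$
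Thus $h_s(p)\le h_t(p)-\gamma$. By (6), we also have $h_t(p)\ge\sigma/8$. All these functions are $2$-Lipschitz, so
$$F_n=F_t\quad\text{and}\quad h_t\ge\sigma/16\qquad\text{on }B(p,\gamma/4).\tag{8}$$

**A point where all pieces are negative.** Let $z=-\sigma(v_1+\dots+v_n)$, a unit vector. For $p\in P_t$, the vector $u_p$ is orthogonal to $v_1,\dots,v_{t-1}$, so (7) gives $|\langle u_p,z\rangle|\le\theta$. Hence
$$\langle g_p,z\rangle=-\sigma+\big(\kappa_t-\langle v_t,u_p\rangle\big)\langle u_p,z\rangle\le-\sigma+2\theta^2\sqrt n\le-\sigma/2 .$$
Therefore $F_n(z)\le-\sigma/4$, and $F_n\le0$ on $B(z,\sigma/8)$.

**Completing the function.** Let $\Phi\ge0$ be any convex $(\sigma/100)$-Lipschitz function that vanishes somewhere in $B(z,\sigma/8)$. Set $F=\max\{F_n,\Phi\}$. Then $F$ has minimum $0$, attained in $B(0,2)$.

For $p\in P_t$ and $x\in B(p,\gamma/4)$, let $y=\max\{h_0(x),h_t(x)\}$. By (8), $y\ge\sigma/16$, and so
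$$\Phi(x)\le\frac\sigma{100}(\|x\|+2)=\frac\sigma{100}(h_0(x)+4)\le\frac{65}{100}\,y\le F_t(x).$$
Thus $F=F_t$ on $B(p,\gamma/4)$, and $F(p)\ge\sigma/8=\Delta_1$. Since $\gamma/4=\Delta_1/(4n)$, the claims for the first $n$ rounds hold for every such $\Phi$. Taking $\Phi=0$ proves the lemma for $J=1$.

**Induction.** For $J>1$, keep $F_1,\dots,F_n$ and $z$ fixed. For any function $F'$, write
$$(\mathcal RF')(x)=\frac{\sigma^2}{3200}\,F'\Big(\frac{16(x-z)}\sigma\Big).$$
Define a new strategy as follows. Given $F_1',\dots,F'_{t-1}$, pass the functions $F_{n+j}=\max\{F_n,\mathcal RF'_j\}$ to the original strategy, and return $16(P_{n+t}-z)/\sigma$.

Apply the induction hypothesis to this strategy. Let $F'$ be the resulting final function, and take $\Phi=\mathcal RF'$. This function is nonnegative, convex and $(\sigma/100)$-Lipschitz, and it vanishes at a point of $B(z,\sigma/8)$.

For $p\in P_{n+t}$ we obtain $F(p)\ge\sigma^2\Delta_{J-1}/3200=\Delta_J$. Moreover, $F=F_{n+t}$ on the ball around $p$ of radius
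$$\frac\sigma{16}\cdot\frac{\Delta_{J-1}}{4n}\ge\frac{\Delta_J}{4n}.\qquad∎$$

### 5.7 Proof of Theorem 3

Fix $n$ and $J$ as in Lemma 4, suppose that $N+1\le nJ$, and put $\mu=\Delta_J/(16n)$. In the Lipschitz and smooth settings, respectively, use
$$f(x)=\frac{GR}4\,F(2x/R),\qquad f(x)=\frac{LR^2\mu}4\,(e_\mu F)(2x/R).$$

Simulate the method, answering round $t$ from the same formula with $F_t$ in place of $F$. This defines a strategy, and Lemma 4 supplies $F$. The resulting $f$ belongs to the required class and has a minimizer in $B(0,R)$.

The functions $F$ and $F_t$ agree on a ball of radius $4\mu$ around each rescaled query of round $t$. So the simulated run is the actual run on $f$. Using $e_\mu F\ge F-2\mu$ in the smooth setting, the error of the output is at least
$$\frac{GR\,\Delta_J}4\qquad\text{or}\qquad\frac{LR^2\Delta_J^2}{128\,n},\tag{9}$$
respectively.

Let $n_0=\lfloor d/(32\ell)\rfloor\ge1$. For $J=1$, the bounds (9) equal $GR/(32\sqrt n)$ and $LR^2/(8192n^2)$. Each exceeds $\varepsilon$ when $n\le S/2000$. A successful method therefore satisfies
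$$N+1>\min\{n_0,\lfloor S/2000\rfloor\}.$$

For $n=n_0$ and general $J$, we have $\Delta_J\ge d^{-3J}$, since $d\ge32$. The bounds (9) are then at least $GR\,d^{-4J}$ and $LR^2d^{-8J}$. Each exceeds $\varepsilon$ when $S\ge d^{9J}$. Hence also
$$N+1>n_0\Big\lfloor\frac{\ln S}{9\ln d}\Big\rfloor .$$

These two inequalities give the stated lower bound. Dividing the sequential upper bound $O(\min\{S,d\ln(1+S)\})$ by it gives the claims about the speed-up. ∎
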